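\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{times}

\newcommand{\eps}{\epsilon}
\def\poly{\mathop{\rm poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}

\begin{document}
\title{On the Overbidding Needed to Compute an Equilibrium\\ with XOS Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ bidders who compete for $m$ items in simultaneous second price auctions. We ask how far the no-overbidding assumption must be relaxed before an exact pure Nash equilibrium becomes easy to find. In a \emph{$\gamma$-equilibrium}, the bids of each bidder on each bundle sum to at most $\gamma$ times her value for it.

For XOS valuations there is a threshold at $\gamma=2$. For every $\eps>0$, any allocation can be turned into a $(2+\eps)$-equilibrium with no loss of welfare, using $\poly(m,n,1/\eps)$ value, demand and XOS queries. For every constant $1\le\gamma<2$, finding a $\gamma$-equilibrium takes $2^{\Omega(m^{1/4})}$ bits of randomized communication, even with two bidders and no requirement on the welfare.
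\end{abstract}

\section{Introduction}

One of the simplest ways to sell many items is to run a second price auction for each of them at the same time. Christodoulou, Kov\'acs and Schapira \cite{CKS} showed that with XOS bidders this game has pure equilibria in which nobody overbids, and that each of them attains half of the optimal welfare. Dobzinski, Fu and Kleinberg \cite{DFK} studied the cost of computing such equilibria. They gave efficient algorithms for several kinds of submodular instances and an exponential communication lower bound for subadditive bidders. For XOS bidders they ruled out efficient deterministic query algorithms whose bids are copied from a given XOS oracle, and they left the communication complexity open.

The difficulty comes entirely from the ban on overbidding. Give each item to a bidder who values it most as a singleton, and let her bid that value. For XOS bidders this is an equilibrium, although the bids on a bundle may add up to $m$ times its value. In this paper we ask where, between a factor of $1$ and a factor of $m$, the problem becomes easy.

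\vspace{0.1in}\noindent\textbf{The Setting.} There are $n$ bidders and a set $M$ of $m$ items. The valuation $v_i$ of bidder $i$ is \emph{XOS} if it is the maximum of a family of nonnegative additive functions, called \emph{clauses}. We write $v_i(T|S)=v_i(S\cup T)-v_i(S)$, and $p(T)=\sum_{j\in T}p(j)$ for a vector $p$ indexed by items. A value query returns $v_i(S)$. A demand query returns a bundle that maximizes $v_i(S)-p(S)$. An XOS query returns a clause that attains $v_i(S)$.

Each bidder $i$ submits a bid $b_i(j)\geq 0$ for each item $j$. Every item goes to a highest bidder, who pays the highest competing bid. Ties may be broken in any way.

\vspace{0.1in}\noindent\textbf{Definition:} A \emph{$\gamma$-equilibrium} is a pure Nash equilibrium in which $b_i(T)\le\gamma\cdot v_i(T)$ for every bidder $i$ and every bundle $T$.

\vspace{0.1in}\noindent The case $\gamma=1$ is the one studied in \cite{DFK}. Only the bound on the bids is relaxed, and no bidder can gain anything by deviating.\footnote{An XOS bidder always has a best response that does not overbid \cite{CKS}, so it does not matter whether deviations must obey the same bound.} Small factors matter because the welfare guarantee of an equilibrium degrades with the amount of overbidding \cite{BR}.

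\vspace{0.1in}\noindent\textbf{Our Goal: The Least Overbidding That Allows Efficient Computation.} We first show that a constant factor is enough, and that it even allows a black-box reduction to welfare maximization.

\vspace{0.1in}\noindent\textbf{Theorem:} For any number of XOS bidders and any $\eps>0$, every allocation can be turned into a $(2+\eps)$-equilibrium of at least the same welfare with $\poly(m,n,1/\eps)$ value, demand and XOS queries.

\vspace{0.1in}\noindent The algorithm works with every implementation of the XOS oracle, and the number of queries does not depend on the magnitudes of the values. Starting from the allocation of \cite{DS} or \cite{Feige}, it finds a $(2+\eps)$-equilibrium whose expected welfare is at least a $1-1/e$ fraction of the optimum. Our main result is that the constant $2$ cannot be lowered.

\vspace{0.1in}\noindent\textbf{Theorem:} For every constant $1\le\gamma<2$, finding a $\gamma$-equilibrium of two XOS bidders requires $2^{\Omega(m^{1/4})}$ bits of communication, even for randomized protocols.

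\vspace{0.1in}\noindent This bound assumes nothing about the queries, the form of the bids, or the welfare. For $\gamma=1$ it rules out the efficient protocol whose existence was left open in \cite{DFK}. The proof does use the fact that overbidding is bounded on every bundle, and not only on the bundle that a bidder wins. We do not know what happens at $\gamma=2$ exactly.

The closest earlier work on computing equilibria with overbidding is by Anshelevich and Sekar \cite{AS}. They find \emph{approximate} equilibria with small overbidding for submodular and for anonymous subadditive bidders. For XOS valuations they find stable prices whose sum is within $1+\eps$ of the welfare, which is a guarantee about the total rather than about each bidder and bundle. They also show that subadditive bidders may have to overbid by a factor of order $\sqrt m$ in every exact equilibrium, so our algorithm cannot extend to that class. Our lower bound cannot extend to submodular bidders, for whom a factor of $1+\eps$ suffices even to preserve welfare (Appendix \ref{app-submodular}). Babichenko, Dobzinski and Nisan \cite{BDN} proved that finding a locally optimal allocation takes exponential communication. Their instances have two submodular bidders, for whom equilibria are easy \cite{DFK}.

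\vspace{0.1in}\noindent\textbf{Why Two?} Consider a unit-demand bidder who holds an item worth $x$ to her. A second item is worth $x+y$ to her and $y$ to its holder, so a bid of $y$ keeps her away from it. If she loses her own item, then even a bid of $\gamma y$ fails to keep her away when $y<x/(\gamma-1)$. A loss of size $x$ can thus cause a loss of size almost $x/(\gamma-1)$. Such disturbances shrink when $\gamma>2$ and can grow when $\gamma<2$.

Our algorithm settles the items from the most valuable to the least valuable, and uses the extra bidding power to stop late disturbances from reaching items that are already settled. It combines the stealing procedures of \cite{CKS,FKL,DFK} with an idea of Caragiannis, Fanelli, Gravin and Skopalik \cite{CFGS}. They compute approximate equilibria of congestion games one scale at a time, holding players of the previous scale to a stricter standard.

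The lower bound uses growing disturbances to carry a message from cheap items up to expensive ones, and thereby drives a binary counter. Exponentially spaced scales also underlie the hardness of approximate equilibria in congestion games \cite{SV}, and obtaining a hard equilibrium problem by lifting a path-following problem follows \cite{BabR}. The obstacle in our setting is that the chain above can be jammed, since a bidder who is handed a wrong message may be content with it. We use a tournament to ensure that wrong messages always leave one of the two bidders wanting more. The protocol may choose which bidder this is. We therefore use a whole range of exchange rates between the two bidders, and show that the disturbance spreads at one of them. The constant $2$ enters through the inequality $p^2/q+q\ge 2p$.

\section{An Algorithm for Bidders with XOS Valuations}

Call an allocation $(S_1,\ldots,S_n)$ of all the items \emph{stable} at prices $p$ if $v_i(T|S_i)\le p(T)$ for every bidder $i$ and every $T$ disjoint from $S_i$. The following observation is standard (cf.\ \cite{FKL}).

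\begin{claim}\label{claim-stable}
Let $S$ be stable at $p$, and suppose that $p(j)>0$ whenever $j\in S_i$ and $v_i(\{j\})>0$. If each bidder $i$ bids $p(j)$ on the items of $S_i$ and $0$ elsewhere, the result is a pure Nash equilibrium with welfare $\sum_i v_i(S_i)$.
\end{claim}
\begin{proof}
Any bids with which $i$ wins a bundle $T$ give her a profit of $v_i(T)-p(T\setminus S_i)\le v_i(S_i)$. With the prescribed bids she pays nothing and wins every $j\in S_i$ with $v_i(\{j\})>0$. The other items of $S_i$ have weight $0$ in all of her clauses. Hence both her value and her profit equal $v_i(S_i)$.
\end{proof}

Fix $0<\eps\le1$ and let $K=2m(m+n)/\eps^2$. Let $\tau_1=\max_i v_i(M)$, which we may assume is positive. For $k\geq 0$ let $\tau_k=\tau_1/K^{2(k-1)}$, and for $k\ge 1$ let $C_k=(m+1)K\tau_{k-1}$.

The procedure maintains an allocation $S$ of all the items, together with the clause $a_i$ that the XOS oracle returns for each $S_i$. For $j\in S_i$ we write $a(j)=a_i(j)$ and $w(j)=v_i(\{j\})$, so $a(j)\le w(j)$. Each item also has a \emph{toll} $\theta(j)$, initially $0$. An item that is \emph{frozen} keeps its owner and its price forever. Initially no item is frozen.

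\vspace{0.075in}\noindent\textbf{The Stealing Procedure with Tolls.} Start from the given allocation, assigning any unallocated items arbitrarily. In phase $k=1,2,\ldots$ do the following.
\begin{enumerate}
\item\label{step-steal} While some bidder $i$ and some set $T$ of unfrozen items outside $S_i$ satisfy
$$v_i(T|S_i)>a(T)+\theta(T)+\tau_k,$$
let $i$ \emph{steal} $T$: move $T$ into $S_i$, reset the tolls on $T$ to $0$, and update the clauses.
\item Freeze every unfrozen item $j$ with $w(j)\ge K\tau_k$, at the price
$$p(j)=\theta(j)+\min\{a(j),C_k\}+\tfrac{\eps}{m}\,w(j).$$
\item\label{step-toll} For every unfrozen item $j$ with $w(j)\ge\tau_k$, set $\theta(j)=(1+\eps)\,a(j)$.
\end{enumerate}
Items that are never frozen get the price $0$.

\begin{theorem}\label{thm-upper}
For XOS bidders, the procedure can be implemented with $\poly(m,n,1/\eps)$ value, demand and XOS queries. It yields a $(2+3\eps)$-equilibrium whose welfare is at least that of the initial allocation.
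\end{theorem}

A superscript $k$, as in $S^k$, $a^k$ and $\theta^k$, refers to the end of Step \ref{step-steal} in phase $k$. Let $F_k$ be the set of items frozen in phase $k$, and let $R_k$ be the set of items still unfrozen afterwards, with $R_0=M$. Let $B_k\subseteq R_k$ be the items treated in Step \ref{step-toll} of phase $k$, and let $L_k\subseteq B_k$ be those that are stolen at least once in phase $k+1$.

An item of $B_k\setminus L_k$ keeps its owner and its toll, and it is frozen in phase $k+1$ because $\tau_k\ge K\tau_{k+1}$. Therefore $\theta^k$ vanishes on $R_k$, and the stopping rule of Step \ref{step-steal} gives
\begin{equation}\label{eq-phase}
v_i(T|S_i^k)\le a^k(T)+\theta^k(T\cap F_k)+\tau_k\qquad\text{for all }T\subseteq R_{k-1}\setminus S_i^k .
\end{equation}

\begin{claim}\label{claim-welfare}
A steal of $T$ in phase $k$ raises the welfare by more than $\theta(T)+\tau_k$.
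\end{claim}
\begin{proof}
Each other bidder $i'$ keeps a value of at least $a_{i'}(S_{i'}\setminus T)$, so together they lose at most $a(T)$. The thief gains more than $a(T)+\theta(T)+\tau_k$.
\end{proof}

The purpose of the tolls is the next lemma. An item of $B_k$ may be worth almost $K\tau_k$, but the ones that get stolen have a much smaller total weight.

\begin{lemma}\label{lemma-toll}
For every $k\ge1$ we have $a^k(L_k)\le(m+n)\tau_k/\eps$, and phase $k+1$ has at most $(m+n)K^2$ steals.
\end{lemma}
\begin{proof}
The sets $S_i^{k+1}\setminus S_i^k$ are disjoint subsets of $L_k\cup(R_k\setminus B_k)$, and $a^k(j)<\tau_k$ on $R_k\setminus B_k$. By \eqref{eq-phase}, the welfare gained in phase $k+1$ is at most
$$\sum_i v_i(S_i^{k+1}\setminus S_i^k\,|\,S_i^k)\le a^k(L_k)+(m+n)\tau_k .$$
If the phase has $s$ steals, then by Claim \ref{claim-welfare} the gain is at least $(1+\eps)a^k(L_k)+s\tau_{k+1}$. Hence $\eps\, a^k(L_k)+s\tau_{k+1}\le(m+n)\tau_k$.
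\end{proof}

\begin{claim}\label{claim-queries}
The state changes in only finitely many phases, and the final state can be computed with $\poly(m,n,1/\eps)$ queries.
\end{claim}
\begin{proof}
To find the best steal of bidder $i$, make a demand query with price $0$ on $S_i$, price $a+\theta$ on the other unfrozen items, and a prohibitive price on the rest. Phase $1$ has no steals, so by Lemma \ref{lemma-toll} every phase uses polynomially many queries.

Call phase $k$ \emph{idle} if it has no steal and $F_k=B_k=\emptyset$. In any other phase, some unfrozen item has $w^k(j)\ge\tau_k/m$. Indeed, if there is a steal, then the last stolen set contains such an item by subadditivity. So either an item is frozen in this phase, or one of the $mn$ numbers $v_i(\{j\})$ lies in $[\tau_k/m,K\tau_k)$. These intervals are disjoint. Hence at most $m+mn$ phases are not idle.

An idle phase leaves the state unchanged, so the next phase would begin with the same queries. The answers already received therefore determine the next phase that is not idle, or show that there is none.
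\end{proof}

Let $S^*$ be the final allocation. An item that is never frozen satisfies $w(j)<K\tau_k$ for all large $k$, and so has $w(j)=0$ in $S^*$.

\begin{lemma}\label{lemma-stable}
The allocation $S^*$ is stable at $p$.
\end{lemma}
\begin{proof}
Fix $i$ and a set $T$ disjoint from $S_i^*$. Consider any $k\ge 1$ with $T\subseteq R_{k-1}$, and let $D_k\subseteq R_k$ be the items whose owners in $S^k$ and $S^*$ differ. Apply \eqref{eq-phase} to $(S_i^*\cup T)\setminus S_i^k$, and note that $v_i(S_i^*)\ge v_i(S_i^k)-a^k(S_i^k\setminus S_i^*)$. The sets $(S_i^*\cup T)\setminus S_i^k$ and $S_i^k\setminus S_i^*$ are disjoint subsets of $T\cup D_k$, so
\begin{equation}\label{eq-final}
v_i(T|S_i^*)\le a^k(T\cup D_k)+\theta^k(T\cap F_k)+\tau_k .
\end{equation}
In particular, if $T\subseteq R_k$ then $v_i(T|S_i^*)\le mK\tau_k+\tau_k\le C_{k+1}$. If no item of $T$ is ever frozen, this holds for all $k$ and gives $v_i(T|S_i^*)=0$.

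Otherwise let $k$ be the first phase with $T\cap F_k\neq\emptyset$. Since $F_1=\emptyset$ we have $k\ge2$, and so $v_i(T|S_i^*)\le C_k$. If some $j\in T\cap F_k$ has $a^k(j)\ge C_k$, then $p(j)\ge C_k$ and we are done. If not, then
$$p(T\cap F_k)\ge a^k(T\cap F_k)+\theta^k(T\cap F_k)+\eps K\tau_k/m .$$
The other items of $T\cup D_k$ lie in $R_k$. Those in $B_k\setminus L_k$ never move again, so they belong to $T$, and their tolls ensure that $p(j)\ge a^k(j)$. What remains of the right-hand side of \eqref{eq-final} is at most
$$a^k(L_k)+m\tau_k+\tau_k\le 2(m+n)\tau_k/\eps=\eps K\tau_k/m$$
by Lemma \ref{lemma-toll}. Hence $v_i(T|S_i^*)\le p(T)$.
\end{proof}

The prices of one bidder come from many different clauses. We show that only two of them matter on any given bundle.

\begin{lemma}\label{lemma-overbid}
For every $T\subseteq S_i^*$ we have $p(T)\le(2+3\eps)\,v_i(T)$.
\end{lemma}
\begin{proof}
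The terms $\frac\eps m w(j)$ sum to at most $\eps v_i(T)$. Let $p'$ denote the prices without these terms. An item of $F_l$ has a toll of at most $2K\tau_{l-1}$, so $p'(j)\le(m+3)K\tau_{l-1}$. Thus the items frozen after phase $l$ contribute at most $m(m+3)K\tau_l\le\eps\tau_{l-1}$ to $p'(T)$. Also, an item of $T\cap F_l$ with a positive toll was not stolen in phase $l$, so its toll is $(1+\eps)a_i^{l-1}(j)$.

If no item of $T$ is frozen then $p(T)=0$. Otherwise let $k$ be the first phase with $T\cap F_k\ne\emptyset$.

\vspace{0.05in}\noindent\textbf{Case 1:} \emph{Some item of $T\cap F_k$ has a positive toll.} Then $v_i(T)\ge\tau_{k-1}$, and
$$p'(T)\le(1+\eps)a_i^{k-1}(T)+a_i^k(T)+\eps\tau_{k-1}\le(2+2\eps)v_i(T).$$

\noindent\textbf{Case 2:} \emph{No item of $T\cap F_k$ has a positive toll.} The prices $p'$ on $T\cap F_k$ and the tolls on $T\cap F_{k+1}$ then come from the same clause $a_i^k$. Since $v_i(T)\ge\tau_k$,
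$$p'(T)\le(1+\eps)a_i^{k}(T)+a_i^{k+1}(T)+\eps\tau_{k}\le(2+2\eps)v_i(T).$$
In both cases $p(T)\le(2+3\eps)v_i(T)$.
\end{proof}

Theorem \ref{thm-upper} follows from Claims \ref{claim-stable}, \ref{claim-welfare} and \ref{claim-queries} and Lemmas \ref{lemma-stable} and \ref{lemma-overbid}.

\section{An Impossibility Result for Factors Below Two}

\begin{theorem}\label{thm-lower}
Fix $1\le\gamma<2$. Suppose that a randomized protocol, given any two XOS valuations on $m$ items, outputs the allocation of a $\gamma$-equilibrium with probability at least $2/3$. Then it communicates $2^{\Omega(m^{1/4})}$ bits in the worst case, where the hidden constant depends on $\gamma$. This holds even if all values are rationals with $\poly(m)$ bits.
\end{theorem}

Call the bidders Alice and Bob, and let $A$ and $B$ be their bundles in a $\gamma$-equilibrium. Alice could add any $D\subseteq B$ to her bundle by paying Bob's bids on $D$, and likewise for Bob. Hence
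\begin{equation}\label{eq-basic}
v_A(D|A)\le\gamma\, v_B(D)\ \text{ for } D\subseteq B,\qquad v_B(D|B)\le\gamma\, v_A(D)\ \text{ for } D\subseteq A .
\end{equation}
This is the only property of equilibria that we use.

The proof has four parts. We first present a hard communication problem in which the players follow a hidden path. We then encode it in two valuations and derive basic conditions on their equilibria. Finally we show that every equilibrium reveals a distant point of the path.

\subsection{Proof part I: a hidden path}

Let $k$ be large. For a bit string $\rho_1,\ldots,\rho_{2^{k+1}}$, with $\rho_t=0$ for $t\le0$, let $W_t=(\rho_{t-k+1},\ldots,\rho_t)$ be the \emph{window} at \emph{position} $t$. Encode the string by $V=2^{2k+1}$ bits $z_{t,w}$, for $1\le t\le2^{k+1}$ and $w\in\{0,1\}^k$, where $z_{t,w}=1$ if and only if $W_t=w$. The task is to compute $\rho_{2^k}$. This is a variant of the sink-of-verifiable-line problem \cite{BPR}.

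In the communication version, Alice holds indices $\pi_{t,w}\in[V^{256}]$ and Bob holds strings $y_{t,w}\in\{0,1\}^{V^{256}}$. They are promised that the bits $z_{t,w}=y_{t,w}[\pi_{t,w}]$ encode some $\rho$. We use the lifting theorem of G\"o\"os, Pitassi and Watson \cite{GPW}: for every partial Boolean function on $V$ bits, the randomized communication complexity of this two-party version is $\Theta(\log V)$ times the randomized query complexity of the function.

\begin{lemma}\label{lemma-path}
Computing $\rho_{2^k}$ requires $\Omega(2^k)$ bits of randomized communication.
\end{lemma}
\begin{proof}
Let $\rho$ be uniformly random, and consider a deterministic algorithm that makes $u\le2^k/(10k)$ queries to $z$. Simulate it, answering its $j$-th query $(t,w)$ truthfully if $t\le jk$, and with $0$ otherwise. The $j$-th query of the simulation depends only on $\rho_1,\ldots,\rho_{(j-1)k}$. If $t>jk$ then $W_t$ is uniform and independent of these bits, so the answer is wrong with probability $2^{-k}$. The output of the simulation is independent of $\rho_{2^k}$. The real algorithm therefore succeeds with probability at most $1/2+u2^{-k}<2/3$. By Yao's principle the randomized query complexity is $\Omega(2^k/k)$, and the lifting theorem gives the lemma.
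\end{proof}

A \emph{message} is a triple $(t,w,\pi)$, and it can be written with $d=O(k)$ bits. Alice knows the set $X$ of messages with $\pi=\pi_{t,w}$. Bob knows the set $Y$ of messages with $y_{t,w}[\pi]=1$. Let $X_t$ and $Y_t$ be their subsets with position $t$. For each $t$, the set $X\cap Y$ contains exactly one message $x_t$ with position $t$, and its window is $W_t$.

\subsection{Proof part II: the valuations}

Fix an integer $r\ge20/(2-\gamma)$, and let
$$\eta=1/r,\qquad N=24r^2,\qquad L=48r^2,\qquad q_i=1+i\eta,\qquad p_i=2-i\eta\qquad(0\le i\le r).$$
By a theorem of Erd\H{o}s \cite{Erdos}, there is a finite tournament in which any set of at most $L$ vertices is beaten by a common vertex. Fix one, and call its vertex set $\Lambda$ the set of \emph{labels}. Choose a rational $\delta>0$ with
\begin{equation}\label{eq-delta}
24r\delta\,(r+2)N|\Lambda|\le\eta\qquad\text{and}\qquad 2NL\delta\le1 .
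\end{equation}
In particular $\delta\le\eta/4$ and $12r\delta<1$. All of these constants depend only on $\gamma$.

Let $Q=\lceil4^{1/\delta}\rceil$. At most $2^dQ^{(1-\delta)d}\le Q^d/2^d$ strings of $[Q]^d$ agree with a given string in more than $\delta d$ places. So we can greedily assign a string to each message such that any two agree in at most $\delta d$ places. Let $Z_x\subseteq[d]\times[Q]$ be the graph of the string assigned to $x$.

A \emph{pool} is a set of items identified with $\Lambda\times[d]\times[Q]$. Its subset $\{\lambda\}\times Z_x$ is the \emph{word} with label $\lambda$ and message $x$. The \emph{measure} of a set of items is its size divided by $d$. Thus a word has measure $1$, and two distinct words overlap in measure at most $\delta$.

\vspace{0.1in}\noindent\textbf{Amplifiers.} A \emph{gadget} consists of two pools, which we call Alice's pool and Bob's pool. An \emph{amplifier} of height $h$ has stages $0,\ldots,h$. Each stage has $N$ gadgets of each \emph{type} $i\in\{0,\ldots,r\}$. Values in stage $s$ are expressed in units of $2^s$, and weights are per unit of measure. That is, an item of stage $s$ with weight $\alpha$ contributes $\alpha2^s/d$ to a clause.

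An amplifier is operated with a \emph{target} position $t$ and an \emph{input} message from $X$. Given these, a \emph{plan} of Alice is specified as follows.
\begin{enumerate}
\item \emph{Claims.} In every gadget she claims one word of Bob's pool. Its message must be the input in stage $0$, and must belong to $X_t$ in the other stages. The claimed word has weight $5$, and the rest of Bob's pool has weight $0$.
\item \emph{Own pools.} In a gadget of type $i$, every item of her own pool has weight $q_i+2\eta$. She may \emph{waive} parts of this weight according to the next two rules.
\item \emph{Local waivers.} In every gadget she lists at most $L$ words of her own pool, and may waive weight on their items. Each listed word must have a message outside $X_t$, and a label that is beaten by the label of her claim in this gadget.
\item \emph{Earned waivers.} She has one \emph{account} $(s,i)$ for every stage $s\ge1$ and every $0\le i<r$, and she picks a message $z\in X_t$ for it. The account earns $p_i^2/q_{i+1}$ for each gadget of type $i$ in stage $s$ in which her claim has message $z$. Up to this total value may be waived on words with message $z$, in two places:
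\begin{itemize}
\item her pools of type $i+1$ in stage $s$;
\item her pools in stage $s-1$, where the account may waive a weight of at most $\eta^2$ per item (in the units of stage $s-1$).
\end{itemize}
\end{enumerate}
On an item of a type $i$ pool, the local waiver and the earned waiver from the item's own stage may total at most $q_i$. The $r$ accounts of the next stage waive at most $\eta$ more. So every item of her own pools keeps a weight of at least $\eta$.

Alice has one \emph{private item}, which is worthless to Bob. A plan defines an additive function: each item of the amplifier gets its weight minus its waivers, and the total value waived is placed on the private item. On a bundle that contains the private item, a plan is therefore worth the full weight of the bundle's items in the amplifier, plus the value waived on items \emph{outside} the bundle. We call this last term the \emph{refund}.

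Bob has his own private item. His plans are the mirror image of Alice's, obtained by exchanging $X$ with $Y$ and type $i$ with type $r-i$ (note that $p_i=q_{r-i}$). Thus his pool of type $i$ has weight $p_i+2\eta$. His account $(s,i)$ earns $q_{i+1}^2/p_i$ per matching claim in type $i+1$, and is spent in type $i$ and in stage $s-1$. The one difference is that Bob ignores the input, and claims messages of $Y_t$ in stage $0$ as well.

\vspace{0.1in}\noindent\textbf{The Counter.} For each \emph{level} $\ell\in\{0,\ldots,k\}$ we use two amplifiers of height $(\ell+1)k$. The items in their last two stages form the \emph{register} of level $\ell$. There are $O(k^3)$ stages in all, each with $O(k)$ items, so $m=O(k^4)$.

A \emph{declaration} assigns every register item to one of the two bidders. It determines the targets and inputs by the following \emph{reading procedure}. Start with $t=0$ and $w=0^k$. For $\ell=k,k-1,\ldots,0$:
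\begin{enumerate}
\item The target of both amplifiers of level $\ell$ is $t_\ell=t+2^\ell$.
\item Level $\ell$ is \emph{on} if there is a message $x$ with position $t_\ell$ such that, within its register, the declaration gives each bidder an entire word with message $x$ in one of the other bidder's pools. In that case, replace $t$ and $w$ by the position and the window of the first such $x$.
\end{enumerate}
At the end, take the two messages of $X_{t+1}$ with windows $(w_2,\ldots,w_k,0)$ and $(w_2,\ldots,w_k,1)$. These are the inputs of the first and the second amplifier of every level.

Let $\omega_\ell=k^22^{\ell k}$. A clause of either bidder is obtained by choosing a declaration, and then a plan for each amplifier with the resulting target and input. The clause is the sum of these plans and of the following terms, given in absolute units:
\begin{itemize}
\item $2\omega_\ell$ on each item of register $\ell$ that the declaration gives to this bidder;
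\item $\omega_\ell$ on the bidder's private item for each item of register $\ell$ that it gives to the other bidder;
\item an additional $1$ on the private item.
\end{itemize}
The valuations $v_A$ and $v_B$ are the maxima of these clauses. For every bundle the maximum is attained as the optimum of a linear program of size $\poly(m)$. So the valuations are XOS and their values have $\poly(m)$ bits. Alice can construct $v_A$ from $X$ alone, and Bob can construct $v_B$ from $Y$ alone.

The terms $2\omega_\ell$ total $O(k^32^{\ell k})$ on a pool, while the unit of its stage is at least $2^{(\ell+1)k-1}$. So for large $k$ they add at most $\delta$ to the value of a pool, and at most $\delta$ to the weight of an item.

\subsection{Proof part III: conditions for equilibrium}

From now on fix a $\gamma$-equilibrium with allocation $(A,B)$. The \emph{true} declaration is the one that agrees with $(A,B)$.

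\begin{claim}\label{claim-true}
Each bidder wins his or her own private item. Every maximizing clause of $A$ for Alice, and of $B$ for Bob, uses the true declaration.
\end{claim}
\begin{proof}
A private item has marginal value at least $1$ for its bidder and no value for the other, so the first statement follows from \eqref{eq-basic}. Consequently, correcting the declaration on an item of register $\ell$ adds exactly $\omega_\ell$ to the terms listed above.

Consider a clause with a false declaration, and let $\ell$ be the highest level with an error. Replace the declaration by the true one. This leaves the targets of levels $\ell,\ldots,k$ unchanged. We can keep their plans, changing only the messages of Alice's claims in stage $0$, at a total loss of $O(k)$. At the lower levels we switch to arbitrary legal plans, at a loss of $O(2^{\ell k})$. For large $k$ these losses are less than $\omega_\ell$, so the clause was not maximizing.
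\end{proof}

Fix a maximizing clause for each bidder. Claims, lists and accounts now refer to these two clauses.

\begin{claim}\label{claim-conditions}
The following statements and their mirror images hold in every gadget, where $i$ is its type.
\begin{enumerate}
\item[(a)] Alice wins the entire word that she claims.
\item[(b)] Bob wins measure at most $12r$ of Alice's pool.
\item[(c)] If $x\notin Y$, then Bob wins measure at most $12r\delta$ of any word with message $x$ in Alice's pool.
\item[(d)] If $D\subseteq B$ is contained in a word of Bob's pool, then $v_A(D|A)\le2p_i-14\eta$.
\end{enumerate}
\end{claim}
\begin{proof}
No clause of Bob gives an item of his pool a weight above $p_i+3\eta$. Since $\gamma(p_i+3\eta)<5$, part (a) follows from \eqref{eq-basic}. Since $\gamma\le2-20\eta$ and $p_i\ge1$, we have $\gamma(p_i+3\eta)\le2p_i-14\eta$, which gives (d).

Now let $D\subseteq B$ lie in Alice's pool. Her clause shows that $v_A(D|A)$ is at least $\eta$ times the measure of $D$. By \eqref{eq-basic}, this measure is at most $2r\, v_B(D)$. Every clause of Bob claims a single word of this pool, and its message is in $Y$. Hence $v_B(D)\le5+\delta\le 6$ always, and $v_B(D)\le5\delta+\delta$ if $D$ lies in a word whose message is outside $Y$. This gives (b) and (c).
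\end{proof}

\subsection{Proof part IV: a correct input reaches the register}

Consider an amplifier whose target is $t$ and whose input is $x_t$ under the true declaration. A bidder \emph{fires} a gadget if his or her claim in it has message $x_t$. A gadget is \emph{ready for Alice} if she does not fire it and at least one of the following holds:
\begin{itemize}
\item its type is $0$;
\item Bob does not fire it, and the label of her claim does not beat the label of his claim.
\end{itemize}
Being ready for Bob is the mirror image, with type $r$ in place of type $0$. A gadget that nobody fires is ready for at least one bidder, because two labels cannot beat each other.

Fix a stage $s\ge1$ and $0\le i<r$, and write $p=p_i$ and $q=q_{i+1}$. In stage $s$, let $n_A$ be the number of type $i$ gadgets that Alice fires, and let $n_B$ be the number of type $i+1$ gadgets that Bob fires. Let $f_A$ and $f_B$ be the numbers of gadgets of all types that they fire in stage $s-1$.

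\begin{lemma}\label{lemma-ready}
If some gadget of type $i$ in stage $s$ is ready for Alice, then
\begin{equation}\label{eq-alice}
\tfrac{\eta^2}{2}f_B+q\,n_B-1<(n_A+1)\,p^2/q .
\end{equation}
If some gadget of type $i+1$ in stage $s$ is ready for Bob, then
\begin{equation}\label{eq-bob}
\tfrac{\eta^2}{2}f_A+p\,n_A-1<(n_B+1)\,q^2/p .
\end{equation}
\end{lemma}
\begin{proof}
The two statements are mirror images, so we prove the first. Let $g$ be the ready gadget, and suppose that \eqref{eq-alice} fails. We modify Alice's plan so that in $g$ she claims a word with message $x_t$. Let $D$ be the part of this word that Bob wins. Her old claim lies in $A$ and her new claim lies in $A\cup D$, so both are worth $5$. The set $D$ does not meet her own pools. Hence $v_A(D|A)$ is at least the increase in her refund.

\vspace{0.05in}\noindent\emph{The account $(s,i)$.} Let $z$ be its current message. If $z=x_t$, it yields a refund of at most $n_Ap^2/q$. Otherwise $z\notin Y$. The account can be spent on $(r+2)N|\Lambda|$ words, at a weight of at most $2$, so by Claim \ref{claim-conditions}(c) and \eqref{eq-delta} its refund is at most $\eta$.

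Cancel the waivers of this account and set its message to $x_t$. With the new claim it earns $(n_A+1)p^2/q$. In every gadget that Bob fires, he wins an entire word with message $x_t$ in Alice's pool. In stage $s-1$, each such word has room for a waiver of $\eta^2/2$, in the units of stage $s$. In type $i+1$ of stage $s$, each has room for $q(1-L\delta)$, because the listed words have other messages. By \eqref{eq-delta}, the total room is at least the left-hand side of \eqref{eq-alice}. So all of the earnings can be spent on items that Bob wins, and the refund from this account rises by at least $p^2/q-\eta$.

\vspace{0.05in}\noindent\textbf{Case 1:} \emph{$i=0$.} Alice keeps her label and her list in $g$. Here $p=2$ and $q=1+\eta$, so $p^2/q\ge2p-4\eta$. Thus $v_A(D|A)\ge2p-5\eta$.

\vspace{0.05in}\noindent\textbf{Case 2:} \emph{$i>0$.} Let Bob's claim in $g$ have label $\mu$ and message $y$. He wins this entire word. Since $y\in Y_t\setminus\{x_t\}$, we have $y\notin X_t$. Alice's label does not beat $\mu$, so no word on her list has label $\mu$.

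If her list has $L$ words, then by Claim \ref{claim-conditions}(b) one of them contains measure at most $12r/L$ of items that Bob wins and that lie in no other listed word. Remove it, losing a refund of at most $24r/L=\eta/2$. Now add Bob's word to the list, and give her new claim a label that beats all the labels on the list.

Her earned waivers from stage $s$ in this pool use a single message of $X_t$, so they touch measure at most $\delta$ of Bob's word. She can waive $q_i$ on the rest of it. Her refund from local waivers thus rises by at least $q_i(1-\delta)-\eta/2\ge q-2\eta$. Altogether,
$$v_A(D|A)\ge p^2/q+q-3\eta\ge2p-3\eta .$$

Both cases contradict Claim \ref{claim-conditions}(d).
\end{proof}

\begin{lemma}\label{lemma-amplify}
If an amplifier has target $t$ and input $x_t$ under the true declaration, then its level is on.
\end{lemma}
\begin{proof}
We first show by induction that at least $N$ gadgets are fired in every stage. Alice fires all the gadgets of stage $0$. Let $s\ge1$, and assume that $f_A+f_B\ge N$.

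Suppose that for every type $i$, stage $s$ has a gadget $g_i$ of type $i$ that nobody fires. Then $g_0$ is ready for Alice, $g_r$ is ready for Bob, and every $g_i$ is ready for someone. Let $i$ be the largest index below $r$ such that $g_i$ is ready for Alice. Then $g_{i+1}$ is ready for Bob, so both inequalities of Lemma \ref{lemma-ready} hold for this $i$. Multiply \eqref{eq-alice} by $q$ and \eqref{eq-bob} by $p$, and add them. The terms $p^2n_A$ and $q^2n_B$ cancel. Since $1\le p,q\le2$, we obtain
$$12=\tfrac{\eta^2}{2}N\le\tfrac{\eta^2}{2}(qf_B+pf_A)<p^2+q^2+p+q\le12,$$
a contradiction. So all $N$ gadgets of some type are fired, which completes the induction.

Now let $s$ be the last stage, and assume by symmetry that $f_B\ge N/2$. If Alice fired no gadget of type $0$ in stage $s$, then \eqref{eq-alice} with $i=0$ would give $5<p^2/q\le4$. Hence each bidder fires a gadget in one of the last two stages. By Claim \ref{claim-conditions}(a), the level is on.
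\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Run the reading procedure on the true declaration. If a message $x$ turns level $\ell$ on, then $x\in X\cap Y$ by Claim \ref{claim-conditions}(c) and its mirror image, so $x=x_{t_\ell}$. Therefore $w=W_t$ throughout the procedure.

Suppose that some level is not on, and let $\ell$ be the lowest such level. The levels below it add $2^\ell-1$ to $t$, so the procedure ends with $t=t_\ell-1$. One of the two inputs is then $x_{t_\ell}$, and Lemma \ref{lemma-amplify} shows that level $\ell$ is on, a contradiction.

So every level is on. In particular level $k$ is on, and its target is $2^k$. The allocation of any $\gamma$-equilibrium therefore reveals $W_{2^k}$, and with it $\rho_{2^k}$. By Lemma \ref{lemma-path}, finding such an allocation takes $\Omega(2^k)$ bits. The instance has $O(k^4)$ items, and other values of $m$ are handled by adding worthless items.
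\end{proof}

\appendix

\section{Submodular Bidders vs.\ XOS Bidders}\label{app-submodular}

Submodular bidders need no tolls, because their clauses can be chosen so that the weight of an item never falls. This observation appears in \cite{DFK} and is also used in \cite{AS}. Adding a small margin to the bids gives the following.

\begin{proposition}
For any number of monotone submodular bidders and any $\eps>0$, every allocation can be turned into a $(1+\eps)$-equilibrium of at least the same welfare with $\poly(m,n,1/\eps)$ value queries.
\end{proposition}
\begin{proof}
Allocate all the items, and let each bidder keep hers in a list. For $j\in S_i$, let $a(j)$ be the marginal value of $j$ given its predecessors in the list, and let $p(j)=a(j)+\frac\eps m v_i(\{j\})$. By submodularity $a(T)\le v_i(T)$ for $T\subseteq S_i$, so $p(T)\le(1+\eps)v_i(T)$. While some bidder $i'$ has $v_{i'}(\{j\}|S_{i'})>p(j)$ for an item $j\notin S_{i'}$, move $j$ to the end of her list.

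By submodularity no weight $a(j)$ ever decreases, and so neither does the welfare $a(M)$. Whenever bidder $i$ loses $j$, the weight $a(j)$ rises by more than $\frac\eps m v_i(\{j\})$. She can hold $j$ only while $a(j)\le v_i(\{j\})$, so she loses it at most $m/\eps+1$ times. The process thus ends after at most $mn(m/\eps+1)$ moves. By submodularity the final allocation is stable at $p$, and Claim \ref{claim-stable} applies.
\end{proof}

\end{document}
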